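# Instance-optimal concentration of the fractional Horseshoe posterior in high-dimensional Beta regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sparse Beta regression, Mai (2025) bounded the Rényi risk of the fractional Horseshoe posterior by a multiple of $s^*\log(p/s^*)/n$. This is a worst-case rate. We determine the rate of the same posterior at each coefficient vector, sparse or not.

We first prove an oracle inequality for every design with finite second moments. It contains the earlier bound, removes two of its assumptions and gives exponential confidence. It charges a logarithmic factor only to coefficients that are too weak to be detected.

For well-conditioned designs we then prove explicit upper and lower bounds at every point of a Euclidean ball. They show that the posterior does as well as any procedure that is told the sorted magnitudes of the true coefficients to within a factor of two. The comparison loses constant factors in risk and sample size, and an additive $1/n$. The upper bound persists when the precision is unknown.

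**Keywords:** Beta regression, Horseshoe prior, fractional posterior, oracle inequality, instance optimality.

## 1. Introduction

Rates and proportions are commonly modelled by Beta regression (Ferrari and Cribari-Neto, 2004). Theory for this model with more covariates than observations is recent. Mai (2025) combined the Horseshoe prior of Carvalho et al. (2010) with a fractional likelihood (Bhattacharya et al., 2019; Alquier and Ridgway, 2020). The main theorem there gives the Rényi rate $s^*\log(p/s^*)/n$ at an $s^*$-sparse truth. Ramezani and Slawski (2025) obtained an $\ell_1$ bound of order $s^*\log n\sqrt{\log p/n}$ for stationary points of the Beta Lasso near the truth. Both analyses assume exact sparsity, a bounded linear predictor and a known precision.

Bounds that depend on the truth only through $s^*$ are also the usual form of Horseshoe theory (van der Pas et al., 2017; Song and Liang, 2023). Such bounds can be pessimistic. In Gaussian models, Ndaoud (2019, 2020) showed that the minimax rate falls to $s^*/n$ when all nonzero coefficients are strong. Under conditions of this kind, Zhai and Ročková (2026) improved the predictive risk bound for a hierarchical Horseshoe in the sequence model. The closest work is Wakayama (2026), who describes the passage from the minimax order to the oracle order for the ordinary Horseshoe posterior mean. That analysis concerns sparse Gaussian regression with an orthogonal design, so $p\le n$.

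We study the whole fractional posterior of Mai (2025), with the prior unchanged, a correlated random design and $p$ possibly exponential in $n$. We assume neither sparsity nor a minimal signal strength. Theorem 1 is an oracle inequality that strengthens Mai's theorem. Theorem 2 bounds the rate at each coefficient vector from both sides, and shows that no procedure does essentially better on the permutations of a neighbourhood of that vector. This benchmark comes from compound decision theory (Robbins, 1951); see Jiang and Zhang (2009) for results in the Gaussian sequence model.

A lower bound on prior mass cannot give these rates, since that mass pays a logarithm for every nonzero coefficient. We instead cancel this cost between the numerator and the denominator of the posterior. The principle is PAC-Bayesian localization (Zhang, 2006; Catoni, 2007; Khribch and Alquier, 2025). To carry it out for the Horseshoe, we prove a doubling inequality with exponent $2s+1$, whatever the dimension and the design.

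Section 2 describes the model and the prior. Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendix A.

## 2. Problem and Method

### 2.1. High-dimensional Beta regression

The data are $n$ independent copies $(X_i,y_i)$ of $(X,y)\in\mathbb R^p\times(0,1)$, where
$$y\mid X\sim \mathrm{Beta}\big(\phi\mu,\phi(1-\mu)\big),\qquad \mu=(1+e^{-X^\top\beta})^{-1}.$$
We write $P_\beta$ for the law of $(X,y)$ and $\beta_0$ for the true parameter. The precision $\phi>0$ is known, except in Proposition 1. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 2.2. The fractional Horseshoe posterior

Under the Horseshoe prior $\pi$, the variables $\tau,\lambda_1,\dots,\lambda_p$ are independent standard half-Cauchy. Given these, the coefficients are independent with
$$\beta_j\sim\mathcal N(0,\sigma_j^2),\qquad \sigma_j=\tau\lambda_j .$$
Let $\Lambda(\beta)$ be the likelihood of the sample at $\beta$ divided by that at $\beta_0$. For $\alpha\in(0,1)$, the fractional posterior is
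$$\pi_{n,\alpha}(d\beta)\propto\Lambda(\beta)^\alpha\,\pi(d\beta).$$

## 3. Theoretical results

Let $D_\alpha(P,R)=(\alpha-1)^{-1}\log\int (dP)^\alpha(dR)^{1-\alpha}$ be the Rényi divergence. The risk of the posterior is
$$\mathcal R_n(\beta_0)=\mathbb E\int D_\alpha(P_\beta,P_{\beta_0})\,\pi_{n,\alpha}(d\beta).$$

**Assumption 1.** The matrix $\Sigma=\mathbb E XX^\top$ is finite.

**Assumption 2.** There is $C_0\ge1$ such that every unit vector $u$ satisfies $\mathbb E(X^\top u)^2\ge 1/C_0$ and $\mathbb E\exp\{(X^\top u)^2/C_0\}\le2$.

**Assumption 3.** $\|\beta_0\|\le C_0$.

Theorem 1 uses only Assumption 1, which allows singular and heavy-tailed designs. Assumption 2 covers the Gaussian designs simulated in Mai (2025), for which $\mathbb E\|X\|^2=p$ is unbounded. Given Assumption 2, and up to the value of $C_0$, Assumption 3 is weaker than an almost sure bound on $X^\top\beta_0$.

### 3.1. An oracle inequality for arbitrary designs

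Put $Q(u)=u^\top\Sigma u$. Let $B\ge1$ satisfy $Q(u)^{1/2}\le B\,\mathbb E|X^\top u|$ for all $u$. Such a $B$ always exists, because the two seminorms have the same kernel. Fix $\kappa_1,\dots,\kappa_p\ge0$ with $\Sigma\succeq\mathrm{diag}(\kappa_j)$; zeros are allowed. Set
$$t=\frac{\alpha(1-\alpha)n}{28B^2},\qquad G=1+\sum_{j=1}^p\sqrt{n\Sigma_{jj}}.$$
For a comparison vector $b\in\mathbb R^p$, let
$$s=\max(1,\|b\|_0),\qquad L_j=3\log\Big(1+\frac{G|b_j|}{s}\Big),\qquad L=\log G+\sum_jL_j .$$
The complexity and the approximation error of $b$ are
$$\Psi(b)=\min\Big\{s+L,\ \ s\log\frac nt+\sum_j\Big(L_j-\frac{t\kappa_jb_j^2}{4}\Big)_++(L-t)_+\Big\},$$
$$\mathcal E(b)=\mathbb E\big[\cosh\{X^\top(b-\beta_0)\}-1\big].$$

**Theorem 1.** *Under Assumption 1, for all $n,p\ge1$, $\alpha\in(0,1)$ and $\beta_0\in\mathbb R^p$,*
$$\mathcal R_n(\beta_0)\le\frac{30(1+\phi)}{1-\alpha}\inf_{b\in\mathbb R^p}\Big\{\frac{\Psi(b)}n+\mathcal E(b)\Big\}.\tag{1}$$
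*Moreover, for every $x>0$,*
$$\mathbb P\Big[\int D_\alpha(P_\beta,P_{\beta_0})\,\pi_{n,\alpha}(d\beta)\le\frac{54(1+\phi)\Psi(\beta_0)+12x}{(1-\alpha)n}\Big]\ge1-e^{-x}.\tag{2}$$

We compare this with Theorem 1 of Mai (2025).

i) Suppose, as there, that $1\le s^*=\|\beta_0\|_0<n<p$, $\|\beta_0\|_\infty\le C_1$ and $\mathbb E\|X\|^2\le C_{\rm x}$. Then $G\le1+p\sqrt{C_{\rm x}}$, so
$$\Psi(\beta_0)\le s^*+L\le K(C_1,C_{\rm x})\,s^*\log(ep/s^*).$$
This is the earlier rate, with $\log(ep/s^*)$ in place of $\log(p/s^*)$; the two have the same order for $p\ge2s^*$. The growth condition on $p$ and the bound on $X^\top\beta_0$ are not needed. The failure probability improves from order $1/\{s^*\log(p/s^*)\}$ to $\exp\{-s^*\log(ep/s^*)\}$.

ii) The second expression in $\Psi$ can improve the rate by a power of $n$, even under all four of the earlier assumptions. Fix $s^*$, and let $\beta_0$ have $s^*$ entries equal to one and the rest zero. Let the covariates be independent random signs, divided by $\sqrt p$ off the support. Then $B\le\sqrt3$. For $p=\lfloor\exp(n^\gamma)\rfloor$ with $0<\gamma<1$, we get $\Psi(\beta_0)=O(1)$. The rate is $1/n$ rather than $n^{\gamma-1}$.

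### 3.2. The rate at each coefficient vector

Order the magnitudes of $\beta$ as $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$. For real $m>0$, define
$$k_m(\beta)=\max\Big\{k:\ |\beta|_{(k)}^2\ge\frac{\log(ep/k)}m\Big\},\qquad
\varepsilon_m(\beta)=\frac{k_m(\beta)}m+\sum_{j>k_m(\beta)}|\beta|_{(j)}^2,$$
with $\max\emptyset=0$. The index $k_m$ is a noiseless analogue of the step-up index in Abramovich et al. (2006). Each of the $k_m$ leading coefficients costs $1/m$, and each remaining coefficient costs its square.

Let $\mathcal O(\beta_0)$ consist of the vectors obtained from $\beta_0$ by multiplying each coordinate by a number of modulus in $[1/2,1]$ and then permuting the coordinates. For $\Theta\subset\mathbb R^p$, the minimax risk is
$$\mathcal M_n(\Theta)=\inf_{\hat\pi}\sup_{\beta'\in\Theta}\mathbb E_{\beta'}\int D_\alpha(P_\beta,P_{\beta'})\,\hat\pi(d\beta).$$
The infimum is over all data-dependent distributions, including point estimators.

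**Theorem 2.** *Let Assumptions 2 and 3 hold. There are $c,C>0$ and an integer $M\ge1$, depending only on $\alpha,\phi,C_0$, such that for $n\ge M\log(ep)$,*
$$c\,\varepsilon_{Mn}(\beta_0)\ \le\ \mathcal R_n(\beta_0)\ \le\ C\Big\{\varepsilon_{n/M}(\beta_0)+\frac1n\Big\},\tag{3}$$
$$\mathcal M_n\big(\mathcal O(\beta_0)\big)\ \ge\ c\,\varepsilon_{Mn}(\beta_0).\tag{4}$$
*The same bounds hold with $D_\alpha(P_\beta,P_{\beta'})$ replaced by $\min(1,\|\beta-\beta'\|^2)$.*

**Corollary 1.** *Under the conditions of Theorem 2, there is $C'=C'(\alpha,\phi,C_0)$ such that*
$$\mathcal R_{M^2n}(\beta_0)\le C'\big\{\mathcal M_n(\mathcal O(\beta_0))+1/n\big\}.$$
*If $\Theta\subset\{\|\beta\|\le C_0\}$ is closed under permutations, sign changes and shrinking of coordinates towards zero, then*
$$\sup_{\beta_0\in\Theta}\mathcal R_n(\beta_0)\le C'\big\{\mathcal M_n(\Theta)+1/n\big\}.$$

Thus one posterior is rate-minimax, up to $1/n$, on all such classes at once. They include sparsity classes and strong or weak $\ell_q$ balls, intersected with the Euclidean ball. Three examples illustrate the pointwise rate.

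- For any $s$-sparse vector, $\varepsilon_m\le m^{-1}\sum_{j\le s}\log(ep/j)\le 2s\log(ep/s)/m$.
- If all but $d\le s/2$ of the $s$ nonzero entries satisfy $m\beta_j^2\ge\log(2ep/s)$, then $\varepsilon_m\le\{s+d\log(2ep/s)\}/m$.
- Let $\beta_{0j}=2^{-j}$ and $n\le p\le e^{\sqrt n}$. Then (3) gives the rate $(\log p)/n$. The usual sparse oracle bound $\min_s\{s\log(ep/s)/n+\sum_{j>s}\beta_{0j}^2\}$ has the larger order $(\log n)(\log p)/n$.

### 3.3. Unknown precision

**Proposition 1.** *Let Assumptions 2 and 3 hold, with unknown true precision $\phi_0$. Give $\log\phi$ a bounded, positive, continuous prior density, independently of $\beta$. Then the upper bound in (3) holds for the joint fractional posterior and the loss $D_\alpha(P_{\beta,\phi},P_{\beta_0,\phi_0})$. The constants $C$ and $M$ depend only on $\alpha,\phi_0,C_0$ and that prior density.*

Any Gamma prior on $\phi$ satisfies this condition.

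## 4. Discussion and Conclusion

The risk of the fractional Horseshoe posterior is governed by the profile of the coefficient magnitudes. The rate $s^*\log(ep/s^*)/n$ corresponds to the least favourable sparse profile.

Our results have limits. The factor $M$ locates the detection threshold only up to a constant. Since $\varepsilon_m$ jumps at that threshold, the two sides of (3) can differ in order for signals close to it. The lower bounds require a well-conditioned design, and the upper bounds require $\alpha<1$.

Finally, all statements concern the exact fractional posterior. The Pólya–Gamma sampler of Mai (2025) is derived from the kernel $\mu^{\phi y}(1-\mu)^{\phi(1-y)}$, which differs from the Beta likelihood, and we make no claim about its output.

## Appendix A. Proofs

### A.1. Lemmas

The four lemmas below are proved in Section A.3.

Let $f_\eta$ be the Beta density with linear predictor $\eta$. It belongs to an exponential family with natural parameter $a(\eta)=\phi/(1+e^{-\eta})$ and statistic $T=\log\{y/(1-y)\}$. The log-partition function is $A(a)=\log\Gamma(a)+\log\Gamma(\phi-a)$.

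**Lemma 1.** *Let $\eta,\eta_0\in\mathbb R$, $r=\eta-\eta_0$, $a_0=a(\eta_0)$ and $\underline a=\min(a_0,\phi-a_0)$. Then:*

1. $KL(f_{\eta_0},f_\eta)\le2(1+\phi)(\cosh r-1)$.
2. $-\log\int f_\eta^\alpha f_{\eta_0}^{1-\alpha}\ge\alpha(1-\alpha)\min(r^2,1)/6$.
3. *We have $|a(\eta)-a_0|\le\underline a(e^{|r|}-1)$. Under $f_{\eta_0}$, for $|h|\le\underline a/2$,*
$$\log\mathbb E e^{h(T-\mathbb ET)}\le4(1+\phi)h^2/\underline a^2.$$

Fix $b$ with support $S$, and let $b_J$ be $b$ with the coordinates outside $J$ set to zero. Write $\Delta=\mathrm{diag}(\sigma_j^2)$. For a positive semidefinite matrix $H$, define
$$\Phi_H(\sigma)=\det(I+\Delta H)^{-1/2},\qquad w_b(\sigma)=e^{-b^\top\Delta^{-1}b/2},\qquad Z(H,b)=\int\Phi_Hw_b\,d\pi .$$
Abbreviate $Z=Z(n\Sigma,b)$.

**Lemma 2.**

1. *For every $H\succeq0$ and $K\ge1$, $\ Z(K^2H,b)\ge K^{-(2\|b\|_0+1)}Z(H,b)$.*
2. *For $J\subset S$, $\ Z(2n\Sigma,b_{S\setminus J})\le Z\exp(6s+\sum_{j\in J}L_j)$. Also $Z\ge e^{-9s-L}$.*
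3. *For any $0<t\le n/112$,*
$$\int e^{-tQ(\beta-b)/2}\pi(d\beta)\le Z\exp\Big\{4s\log\frac nt+\sum_j\Big(L_j-\frac{t\kappa_jb_j^2}4\Big)_+\Big\}.$$

Let $\hat H=\sum_iX_iX_i^\top$ and $\hat Z=Z(\hat H,b)$. Define a law $\rho$ for $(\sigma,\beta)$, depending on the covariates only, by
$$\rho(d\sigma)=\hat Z^{-1}\Phi_{\hat H}(\sigma)w_b(\sigma)\pi(d\sigma),\qquad \beta\mid\sigma\sim\mathcal N\big(b,(\Delta^{-1}+\hat H)^{-1}\big).$$
Put $v_i=X_i^\top(\Delta^{-1}+\hat H)^{-1}X_i$, $\bar v_i=\int v_i\,d\rho$ and $U=-\int\log\Lambda\,d\rho$.

**Lemma 3.** *We have $v_i\le1$, $\sum_i\bar v_i\le2s+1$ and $\mathbb E(Z/\hat Z)\le1$. Moreover,*
$$\int\Lambda^\alpha d\pi\ge\hat Ze^{-\alpha U}.$$

**Lemma 4.** *Let $\varepsilon=\varepsilon_m(\beta_0)>0$ and $\delta=\sqrt\varepsilon/32$. There is a random vector $\beta'\in\mathcal O(\beta_0)$ with $\|\beta'-\beta_0\|\le2\sqrt\varepsilon$ and*
$$\sup_{x\in\mathbb R^p}\mathbb P(\|\beta'-x\|\le\delta)\le q:=\min\big(1/2,\ e^{-m\varepsilon/64}\big).$$

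### A.2. Proofs of the main results

**Proof of Theorem 1.** Write $d(\beta)=(1-\alpha)D_\alpha(P_\beta,P_{\beta_0})$, so that $\mathbb E\Lambda(\beta)^\alpha=e^{-nd(\beta)}$.

*Step 1: curvature.* Let $r=X^\top(\beta-\beta_0)$. Use Lemma 1(2), the inequality $-\log z\ge1-z$, and $1-e^{-z}\ge6z/7$ on $[0,1/24]$. They give $d(\beta)\ge\alpha(1-\alpha)\mathbb E\min(r^2,1)/7$. By Cauchy–Schwarz,
$$\mathbb E\min(r^2,1)\ge\mathbb E\frac{r^2}{1+r^2}\ge\frac{(\mathbb E|r|)^2}{1+\mathbb Er^2}\ge\frac{\min(\mathbb Er^2,1)}{2B^2}.$$
Hence
$$nd(\beta)\ge2t\min\{Q(\beta-\beta_0),1\}.\tag{5}$$

*Step 2: cancellation of the prior cost.* Let $\hat N=\int e^{nd/2}\Lambda^\alpha d\pi$ and $N=\mathbb E\hat N=\int e^{-nd/2}d\pi$. Since $N\le1$, Lemma 2(2) gives $\log(N/Z)\le9s+L$.

Also $Q(\beta-\beta_0)\ge Q(\beta-b)/2-Q(b-\beta_0)$, so (5) gives
$$N\le e^{-t}+e^{tQ(b-\beta_0)}\int e^{-tQ(\beta-b)/2}\pi(d\beta).\tag{6}$$
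By Lemma 2(2) and 2(3),
$$\log\frac NZ\le\log2+tQ(b-\beta_0)+\max\Big\{9s+L-t,\ 4s\log\frac nt+\sum_j\Big(L_j-\frac{t\kappa_jb_j^2}4\Big)_+\Big\}.$$
Since $n/t\ge112$ and $Q(b-\beta_0)\le2\mathcal E(b)$, the two bounds together yield
$$\log(N/Z)\le9\Psi(b)+n\mathcal E(b).\tag{7}$$
Put $W=\exp\{\frac n2\int d(\beta)\,\pi_{n,\alpha}(d\beta)\}$. Jensen's inequality and Lemma 3 give
$$W\le\frac{\hat N}{\int\Lambda^\alpha d\pi}\le\frac NZ\cdot\frac{\hat N}N\cdot\frac Z{\hat Z}\cdot e^{\alpha U}.\tag{8}$$
Each of the two middle factors has expectation at most one.

*Step 3: expectation.* Under $\rho$, given $\sigma$, the variable $X_i^\top(\beta-\beta_0)$ is normal with mean $r_i=X_i^\top(b-\beta_0)$ and variance $v_i\le1$. The mean of its hyperbolic cosine, minus one, is
$$e^{v_i/2}\cosh r_i-1\le2(\cosh r_i-1)+v_i.$$
By Lemmas 1(1) and 3,
$$\mathbb E[U\mid X_{1:n}]\le2(1+\phi)\Big\{3s+2\sum_i(\cosh r_i-1)\Big\}.\tag{9}$$
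Take logarithms and expectations in (8). Since $s\le\Psi(b)$, we obtain $\mathbb E\log W\le15(1+\phi)\{\Psi(b)+n\mathcal E(b)\}$. This is (1).

*Step 4: deviations.* Take $b=\beta_0$. The exponential family form gives
$$U-\mathbb E[U\mid X_{1:n}]=-\sum_ie_i\,(T_i-\mathbb E[T_i\mid X_i]),\qquad e_i=\int\{a(X_i^\top\beta)-a(X_i^\top\beta_0)\}\,d\rho .$$
For standard normal $g$ and $v\le1$, convexity gives $\mathbb E(e^{\sqrt v|g|}-1)\le\sqrt v\,(\mathbb Ee^{|g|}-1)\le2\sqrt v$. Thus $|e_i|\le2\underline a_i\sqrt{\bar v_i}$, and Lemma 1(3) applies with $h=-e_i/4$. With (9), this gives
$$\mathbb Ee^{U/4}\le\exp\{\tfrac32(1+\phi)s+3(1+\phi)s\}=\exp\{\tfrac92(1+\phi)s\}.$$
By Jensen's inequality the same bound holds for $\mathbb Ee^{\alpha U/4}$. Hölder's inequality with exponents $6,6,3/2$, applied to (8), now yields
$$\mathbb EW^{1/6}\le(N/Z)^{1/6}\big(\mathbb Ee^{\alpha U/4}\big)^{2/3}\le\exp\{\tfrac92(1+\phi)\Psi(\beta_0)\}.$$
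Markov's inequality proves (2). ∎

**Proof of Theorem 2.** The constants $c,C$ in this proof do not depend on $M$.

Assumption 2 gives $C_0^{-1}I\preceq\Sigma\preceq C_0I$ and bounded fourth moments. Hölder's inequality therefore allows $B\le C$, so $t\ge cn$. We take $\kappa_j=1/C_0$. Since $\cosh(\theta z)-1\le\theta^2(\cosh z-1)$ for $\theta\in[0,1]$, we also have
$$\mathbb E[\cosh(X^\top u)-1]\le C\|u\|^2\qquad\text{for }\|u\|\le3C_0.\tag{10}$$
By (5), $D_\alpha(P_\beta,P_{\beta'})\ge c\min(1,\|\beta-\beta'\|^2)$ for all $\beta,\beta'$. It suffices to prove the upper bound for $D_\alpha$ and the lower bounds for the truncated squared distance.

*Upper bound.* Let $b$ keep the $k=k_{n/M}(\beta_0)$ entries of $\beta_0$ of largest magnitude, so $s=\max(k,1)$. For $j\in S$, the number $z_j=\sqrt n|b_j|$ satisfies $z_j^2\ge M\log(ep/s)\ge M$. As $G\le2p\sqrt{C_0n}$,
$$L_j\le C\log(ep/s)+3z_j\le CM^{-1/2}nb_j^2 .$$
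Summing, and using $\|b\|\le C_0$ and $n\ge M\log(ep)$, we get $L+\frac12\log n\le CM^{-1/2}n$. For all sufficiently large $M$, therefore,
$$L_j\le t\kappa_jb_j^2/4\ \text{ for all }j,\qquad L+\tfrac12\log n\le t.\tag{11}$$
Hence $\Psi(b)\le C(k+1)$. The upper bound follows from (1) and (10).

*Preparation for the lower bounds.* Put $m=Mn$ and $\varepsilon=\varepsilon_m(\beta_0)$. We may assume $\varepsilon>0$. Each of the $k_m$ leading entries has square at least $1/m$, so $\varepsilon\le\|\beta_0\|^2\le C_0^2$. Take $\beta',\delta,q$ from Lemma 4.

By Lemma 1(1) and (10), both Kullback–Leibler divergences between $P_\beta$ and $P_{\beta_0}$ are at most $C_*\varepsilon$ whenever $\|\beta-\beta_0\|\le3\sqrt\varepsilon$. Here $C_*$ depends only on $\phi$ and $C_0$. Choose $M\ge640C_*$, so that
$$C_*n\varepsilon\le\tfrac1{10}\log(1/q).\tag{12}$$

*Proof of (4).* This is Fano's argument. Draw $\beta'$, then the data from $P_{\beta'}^{\otimes n}$, then $\tilde\beta$ from $\hat\pi$. Let $\theta=\mathbb P(\|\tilde\beta-\beta'\|\le\delta)$. If the data were instead drawn from $P_{\beta_0}^{\otimes n}$, independently of $\beta'$, this event would have probability at most $q$. Data processing and (12) give
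$$\theta\log(1/q)-\mathrm{Ent}(\theta)\le\tfrac1{10}\log(1/q),$$
where $\mathrm{Ent}$ is the binary entropy. If $\theta\ge0.9$, then $\mathrm{Ent}(\theta)<0.33<\frac12\log(1/q)$, which contradicts this inequality. The average risk is thus at least $\min(1,\delta^2)/10\ge c\varepsilon$.

*Lower bound in (3).* We compare prior masses, in the spirit of Castillo (2008). Let $\mathbb B(x,\delta)$ be the closed Euclidean ball. Its prior mass is invariant under signed permutations of $x$.

This mass is also nonincreasing in each $|x_j|$. To see this, condition on $\sigma$ and on the other coordinates. The section of the ball is then an interval centred at $x_j$, measured by a centred normal law.

Put $\mathbb B_1=\mathbb B(\beta_0,\delta)$ and $\mathbb B_2=\mathbb B(\beta_0,3\sqrt\varepsilon)$. Since $\beta'\in\mathcal O(\beta_0)$,
$$\pi(\mathbb B_1)\le\mathbb E\,\pi(\mathbb B(\beta',\delta))=\int_{\mathbb B_2}\mathbb P(\|\beta'-x\|\le\delta)\,\pi(dx)\le q\,\pi(\mathbb B_2).$$
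As $q\le1/2$, it follows that $\pi(\mathbb B_1)\le2q\,\pi(\mathbb B_2\setminus\mathbb B_1)$.

Let $V_1$ and $V_2$ be the averages of $\Lambda^\alpha$ under the prior conditioned on $\mathbb B_1$ and on $\mathbb B_2\setminus\mathbb B_1$. Both have mean at most one. Jensen's inequality gives $\mathbb E\log V_2\ge-C_*n\varepsilon$, so $\mathbb E(-\log V_2)_+\le C_*n\varepsilon+1$. By Markov's inequality, with probability at least $1/2$ we have both $V_1\le4$ and $-\log V_2\le4(C_*n\varepsilon+1)$. On that event, (12) gives
$$\frac{\pi_{n,\alpha}(\mathbb B_1)}{\pi_{n,\alpha}(\mathbb B_1^c)}\le\frac{2qV_1}{V_2}\le8e^4 .$$
Therefore $\mathbb E\,\pi_{n,\alpha}(\mathbb B_1^c)\ge1/(2+16e^4)$, and the risk is at least $c\varepsilon$. ∎

**Proof of Corollary 1.** For the first claim, apply (3) at sample size $M^2n$ and then (4).

For the second, the definition of $\varepsilon_m$ gives $\varepsilon_{n/M}(\beta_0)=M^2\varepsilon_{Mn}(\beta_0/M)$. If $\beta_0\in\Theta$, then $\mathcal O(\beta_0/M)\subset\Theta$. Apply (3) at $\beta_0$ and (4) at $\beta_0/M$. ∎

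**Proof of Proposition 1.** Put $\xi=\log(\phi/\phi_0)$, and define $\Lambda,d,N,\hat N$ as before for the pair $(\beta,\phi)$. The natural parameter is now $\mathbf a=(\phi\mu,\phi(1-\mu))$. The Hessian of the log-partition function is positive definite. It is bounded above by $\mathrm{diag}(\psi'(a_1),\psi'(a_2))$, where $\psi'$ is the trigamma function.

*Numerator.* The quantity $-\log\int f_{\mathbf a}^\alpha f_{\mathbf a_0}^{1-\alpha}$ is a Jensen gap of this convex function. It is locally quadratic and nondecreasing along rays from $\mathbf a_0$. The map $(\eta,\xi)\mapsto\mathbf a$ is a diffeomorphism. Hence the gap is at least $c\min\{1,(\eta-\eta_0)^2+\xi^2\}$, uniformly for $\eta_0$ in a bounded interval.

By the Paley–Zygmund and Chebyshev inequalities, there are $c,C$ such that, for every $u$,
$$\mathbb P\big(|X^\top u|\ge c\|u\|,\ |X^\top\beta_0|\le C\big)\ge c.$$
Thus $nd(\beta,\phi)\ge2t\min\{1,Q(\beta-\beta_0)+\xi^2\}$, where now $t=c'n$ for a constant $0<c'\le1/112$. Integrating over $\xi$ shows that (6) holds with an extra factor $Cn^{-1/2}$ in its second term.

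Choose $b$ as in the upper bound of Theorem 2, with $M$ large enough that (11) holds for this $t$. Lemma 2 then gives
$$\log(\sqrt n\,N/Z)\le C(s+n\|b-\beta_0\|^2).$$

*Denominator.* Repeat the Jensen step of Lemma 3, with $\rho$ multiplied by the uniform law for $\xi$ on $[0,n^{-1/2}]$. With $U$ defined from this product law, we get $\int\Lambda^\alpha d\pi\ge cn^{-1/2}\hat Ze^{-\alpha U}$.

For $0\le\xi\le1$, the Hessian bound and the computation in Lemma 1(1) give
$$KL(f_{\mathbf a_0},f_{\mathbf a})\le2(1+e\phi_0)\sum_{l=1}^2\{\cosh(x_l+\xi)-1\}\le C(\cosh r-1+\xi^2).$$
Here $x_1=\log(\mu/\mu_0)$ and $x_2=\log\{(1-\mu)/(1-\mu_0)\}$ have modulus at most $|r|$. As in (9) and (10), $\mathbb EU\le C(s+n\|b-\beta_0\|^2)$.

Inequality (8) now holds with $N/Z$ replaced by $C\sqrt n\,N/Z$. Taking logarithms and expectations completes the proof. ∎

### A.3. Proofs of the lemmas

**Proof of Lemma 1.** Let $A_0(a)=-\log a-\log(\phi-a)$. The bounds $z^{-2}\le\psi'(z)\le z^{-2}+z^{-1}$ give
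$$A_0''\le A''\le(1+\phi)A_0''.\tag{13}$$
Write $a=a(\eta)$, $x_1=\log(a/a_0)$ and $x_2=\log\{(\phi-a)/(\phi-a_0)\}$. These have opposite signs and $x_1-x_2=r$, so $|x_1|+|x_2|=|r|$.

(1) The sum of the two Kullback–Leibler divergences is $(a-a_0)\{A'(a)-A'(a_0)\}$. By (13), it is at most
$$2(1+\phi)\sum_l(\cosh x_l-1)\le2(1+\phi)(\cosh r-1).$$

(2) The left side equals $\alpha A(a)+(1-\alpha)A(a_0)-A(\alpha a+(1-\alpha)a_0)$. By (13), it is at least the same expression for $A_0$. That expression is $F(x_1)+F(x_2)$, where $F(x)=\log(\alpha e^x+1-\alpha)-\alpha x$.

We have $F(0)=F'(0)=0$ and $F''(x)\ge\alpha(1-\alpha)e^{-|x|}$. Hence $F(x)\ge\alpha(1-\alpha)\chi(|x|)$, with $\chi(z)=e^{-z}-1+z$. On $[0,\infty)$ the function $\chi$ is convex and increasing, and $\chi(z)\ge z^2/3$ for $z\le1$. Thus
$$\chi(|x_1|)+\chi(|x_2|)\ge2\chi(|r|/2)\ge\min(r^2,1)/6.$$

(3) The first claim follows from $|a-a_0|=a_0|e^{x_1}-1|=(\phi-a_0)|e^{x_2}-1|$. The log-moment generating function is $A(a_0+h)-A(a_0)-hA'(a_0)$. Between $a_0$ and $a_0+h$ we have $A''\le8(1+\phi)/\underline a^2$, which gives the second claim. ∎

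**Proof of Lemma 2.** Let $g_\tau(x)=2\tau/\{\pi(\tau^2+x^2)\}$ be the half-Cauchy density with scale $\tau$. For $K\ge1$ and $x,z\ge0$,
$$K^{-1}\le g_{K\tau}(x)/g_\tau(x)\le K,\qquad g_\tau(x+z)\ge(1+z/\tau)^{-2}g_\tau(x).\tag{14}$$

(1) The determinant $\det(I+\Delta H)$ is affine in each $\sigma_j^2$, with nonnegative coefficients. With $\sigma'=(\sigma_S,K\sigma_{S^c})$, this gives
$$\Phi_{K^2H}(\sigma)=\Phi_H(K\sigma)\ge K^{-|S|}\Phi_H(\sigma'),\qquad w_b(\sigma)=w_b(\sigma').$$
Put $\tau'=K\tau$. The density of $(\tau',\sigma')$ is
$$g_K(\tau')\prod_{j\in S}g_{\tau'/K}(\sigma_j')\prod_{j\notin S}g_{\tau'}(\sigma'_j).$$
By (14), this is at least $K^{-|S|-1}$ times the prior density. Integration proves the claim.

(2) Put $H=n\Sigma$ and $\tau_0=s/G\le s$. Restrict the global scale in $Z$ to values $\tau+\tau_0$ with $\tau>0$. By (14), $g_1(\tau+\tau_0)\ge4^{-s}g_1(\tau)$.

By stability of the Cauchy law, the scales given this global value can be written as $\sigma_j=|\sigma_j'+\epsilon_j\sigma_j''|$. Here $\sigma_j'\sim g_\tau$, $\sigma_j''\sim g_{\tau_0}$ and the uniform signs $\epsilon_j$ are all independent.

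Since $\sigma_j^2\le2\sigma_j'^2+2\sigma_j''^2$, and $\det(I+P+P')\le\det(I+P)\det(I+P')$ for $P,P'\succeq0$,
$$\Phi_H(\sigma)\ge\Phi_{2H}(\sigma')\Phi_{2H}(\sigma'').$$
With probability at least $2^{-s}$ all signs on $S$ are positive. In that case $w_b(\sigma)\ge w_{b_{S\setminus J}}(\sigma')w_{b_J}(\sigma'')$. Therefore
$$Z\ge8^{-s}Z(2H,b_{S\setminus J})\ \mathbb E\big[\Phi_{2H}(\sigma'')w_{b_J}(\sigma'')\big].\tag{15}$$

Let $h_j=\sqrt{2H_{jj}}$. Hadamard's inequality gives $\Phi_{2H}(\sigma'')\ge\prod_j(1+h_j^2\sigma_j''^2)^{-1/2}$. The expectation in (15) is thus bounded below by a product of one-dimensional integrals.

A standard half-Cauchy variable $\lambda$ satisfies $\mathbb E\log(1+z^2\lambda^2)=2\log(1+z)$ for $z\ge0$. By Jensen's inequality, each factor with $j\notin J$ is at least $e^{-h_j\tau_0}$. For $j\in J$, substitute $\sigma_j''=x+|b_j|$ with $x>0$ and use (14). The factor is at least
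$$e^{-h_j\tau_0}\,e^{-1/2}(1+|b_j|/\tau_0)^{-2}(1+h_j|b_j|)^{-1}\ge e^{-2h_j\tau_0-1/2-L_j},$$
because $1+h_j|b_j|\le(1+h_j\tau_0)(1+|b_j|/\tau_0)$. Now $\tau_0\sum_jh_j\le\sqrt2s$ and $\log8+2\sqrt2+1/2<6$, which proves the first claim.

The same one-dimensional bound gives
$$Z(2H,0)\ge\int_0^{1/G}e^{-\sqrt2G\tau}g_1(\tau)\,d\tau\ge e^{-3}/G.$$
Taking $J=S$ proves the second claim.

(3) Given $\sigma$, the Gaussian integral equals
$$\Phi_{t\Sigma}(\sigma)\exp\Big[-\tfrac12\min_\beta\{tQ(\beta-b)+\beta^\top\Delta^{-1}\beta\}\Big].$$
Since $\Sigma\succeq\mathrm{diag}(\kappa_j)$, the minimum is at least
$$\sum_{j\in S}\frac{t\kappa_jb_j^2}{1+t\kappa_j\sigma_j^2}\ge\frac12\sum_{j\in S}\min\Big(\frac{b_j^2}{\sigma_j^2},\,t\kappa_jb_j^2\Big).$$
The exponential is therefore at most $\prod_{j\in S}\{e^{-b_j^2/(4\sigma_j^2)}+e^{-t\kappa_jb_j^2/4}\}$. Expanding this product gives
$$\int e^{-tQ(\beta-b)/2}d\pi\le\sum_{J\subset S}e^{-\sum_{j\in J}t\kappa_jb_j^2/4}\,Z\big(t\Sigma,b_{S\setminus J}/\sqrt2\big).$$
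Rescale $\tau$ by $\sqrt2$ using (14), and then apply part (1) with $K^2=4n/t$:
$$Z\big(t\Sigma,b_{S\setminus J}/\sqrt2\big)\le\sqrt2\,Z(t\Sigma/2,b_{S\setminus J})\le\sqrt2\,(4n/t)^{s+1/2}Z(2n\Sigma,b_{S\setminus J}).$$
By part (2), the integral is at most
$$Z\sqrt2\,(4n/t)^{s+1/2}e^{6s}\prod_{j\in S}\big(1+e^{L_j-t\kappa_jb_j^2/4}\big).$$
The claim follows from $1+e^z\le2e^{z_+}$ and $n/t\ge112$. ∎

**Proof of Lemma 3.** The bound $v_i\le1$ follows from $\Delta^{-1}+\hat H\succeq X_iX_i^\top$.

The derivative of $K\mapsto\Phi_{K^2\hat H}(\sigma)$ has modulus at most $p$ for $K\ge1$. At $K=1$ it equals $-\Phi_{\hat H}(\sigma)\sum_iv_i$. Thus $\log Z(K^2\hat H,b)$ has right derivative $-\sum_i\bar v_i$ at $K=1$. By Lemma 2(1), this derivative is at least $-(2s+1)$.

For $J\subset\{1,\dots,p\}$, the Cauchy–Binet formula and independence give the classical identity
$$\mathbb E\det\hat H_{JJ}=n(n-1)\cdots(n-|J|+1)\det\Sigma_{JJ}.$$
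Expanding in principal minors yields $\mathbb E\det(I+\Delta\hat H)\le\det(I+n\Delta\Sigma)$. Hence $\mathbb E(\Phi_{n\Sigma}/\Phi_{\hat H})\le1$ for every $\sigma$. The ratio $\hat Z/Z$ is the average of $\Phi_{\hat H}/\Phi_{n\Sigma}$ under the nonrandom law $Z^{-1}\Phi_{n\Sigma}w_b\,d\pi$. Convexity of $z\mapsto1/z$ then gives $\mathbb E(Z/\hat Z)\le1$.

Finally, with $u=\beta-b$, the joint laws of $(\sigma,\beta)$ satisfy
$$\log\frac{d\rho}{d\pi}=-\log\hat Z-\tfrac12u^\top\hat Hu+b^\top\Delta^{-1}u .$$
Under $\rho$, the last term has conditional mean zero and conditional variance at most $b^\top\Delta^{-1}b$. It is integrable because $w_b\,b^\top\Delta^{-1}b$ is bounded. So $KL(\rho,\pi)\le-\log\hat Z$. Jensen's inequality gives $\log\int\Lambda^\alpha d\pi\ge-\alpha U-KL(\rho,\pi)$, which completes the proof. ∎

**Proof of Lemma 4.** Write $k=k_m(\beta_0)$ and $\omega=\sum_{j>k}|\beta_0|_{(j)}^2$, so that $\varepsilon=k/m+\omega$.

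*Case 1: $k\ge m\varepsilon/2$.* Move each of the $k$ leading entries towards zero by an independent amount, uniform on $[0,1/(2\sqrt m)]$. These entries have magnitude at least $m^{-1/2}$. Hence $\beta'\in\mathcal O(\beta_0)$ and $\|\beta'-\beta_0\|^2\le\varepsilon$.

A ball of radius $\delta$ in $\mathbb R^k$ has volume at most $(2\pi e\delta^2/k)^{k/2}$. Its probability is therefore at most
$$(8\pi e\,m\delta^2/k)^{k/2}\le(\pi e/64)^{k/2}\le e^{-k}\le q.$$

*Case 2: $\omega>\varepsilon/2$.* Keep the $k$ leading entries, and apply a uniform signed permutation to the other $p'=p-k$. Call the resulting block $V\in\mathbb R^{p'}$. Then $\|V\|^2=\omega$ and $\|\beta'-\beta_0\|\le2\sqrt\varepsilon$.

Suppose a ball of radius $\delta$ contains a possible value of $\beta'$, with block $v$. If $\beta'$ lies in that ball, then $\|V-v\|^2\le4\delta^2\le\omega$, so $V^\top v\ge\omega/2$. By symmetry, this event has probability at most $1/2$.

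For the exponential bound, note that
$$m|\beta_0|_{(k+i)}^2<\log\frac{ep}{k+i}\le\log\frac{ep'}i\qquad(1\le i\le p').$$
Thus $\zeta=\sqrt m|V_1|$ satisfies $\mathbb P(\zeta^2>z)\le e^{1-z}$, and so $\mathbb E\zeta^{2l}\le e\,l!$. Since $(2l)!\ge2^l(l!)^2$, a series expansion gives $\mathbb E\cosh(z\zeta)\le e^{2z^2}$ for all real $z$.

A uniform permutation of fixed real numbers is negatively associated (Joag-Dev and Proschan, 1983). In particular, for nonnegative nondecreasing functions of distinct coordinates, the mean of the product is at most the product of the means. Averaging over the signs first, we obtain
$$\mathbb Ee^{mV^\top v/8}=\mathbb E\prod_i\cosh\Big(\frac{m|v_i||V_i|}8\Big)\le\prod_i\mathbb E\cosh\Big(\frac{\sqrt m|v_i|\zeta}8\Big)\le e^{m\omega/32}.$$
Markov's inequality gives $\mathbb P(V^\top v\ge\omega/2)\le e^{-m\omega/32}\le e^{-m\varepsilon/64}$. ∎
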